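# The Price of Adversarial Constraints in Reinforcement Learning with Unknown Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic constrained Markov decision processes (CMDPs) with adversarial losses and an unknown transition model from an arbitrary class. We assume only that ordinary reinforcement learning is possible in the class: some algorithm has regret $O(T^\alpha)$ for every fixed, known loss that is linear in $d$ features. We determine the optimal worst-case exponent of regret and constraint violation under two models of constraints. With stochastic constraints it remains $\alpha$. With constraints chosen by an oblivious adversary, and the relaxed benchmark of Mannor, Tsitsiklis and Yu, it is exactly $(2-\alpha)/(3-2\alpha)$, so that $\sqrt T$ becomes $T^{3/4}$. The lower bound holds for every algorithm, with two constraints and $d=O(\log^3T)$, on instances where a learner that knows the model attains $\sqrt T$. Both upper bounds are efficient black-box reductions, and neither needs Slater's condition or bounded Lagrange multipliers.

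## 1 Introduction

A CMDP asks an agent to minimize a loss while keeping several other costs within budget. Qiu et al. (2020) showed that a tabular CMDP can be learned with $\widetilde O(\sqrt T)$ regret and constraint violation when the transitions are unknown, the losses are adversarial, and the constraints are stochastic. Their algorithm combines a confidence set for the whole transition model with a virtual queue.

Two questions remain. The first is whether this result is special to small state spaces. Later work recovers the rate for linear models, with a new analysis for each, but one would like it in every class where reinforcement learning is possible.

The second is whether the constraints must be stochastic. Qiu et al. make this assumption because of Mannor et al. (2009), who showed that under arbitrary constraints no algorithm can compete with the best feasible policy in hindsight. However, Mannor et al. also gave a relaxed benchmark that is attainable when the model is known. It is natural to expect that adversarial constraints are harmless once the benchmark is relaxed.

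We answer both questions. Suppose that a class admits regret $T^\alpha$ for fixed known losses. Up to factors polynomial in $d$ and $\log T$, the worst-case rates over such classes are as follows.

| Constraints (losses are adversarial) | Regret and violation | At $\alpha=1/2$ |
|---|---|---|
| Stochastic, any number | $T^\alpha$ | $T^{1/2}$ |
| Adversarial, two or more | $T^{(2-\alpha)/(3-2\alpha)}$ | $T^{3/4}$ |

Equivalently, suppose ordinary learning reaches average error $\varepsilon$ in $\varepsilon^{-p}$ episodes. Adversarial losses and stochastic constraints leave $p$ unchanged, while adversarial constraints raise it to exactly $p+2$.

In the lower bound, the adversary moves the optimal Lagrange multiplier along a planar random walk with steps of size about $\varepsilon$. Because the walk is a martingale, the learner gains nothing by violating a constraint now and compensating later. We design the features so that a policy tuned to the wrong multiplier loses to first order. The walk visits about $\varepsilon^{-2}$ sites, and each site requires its own exploration. A primal-dual method that restarts its learner $\varepsilon^{-2}$ times matches this cost. For stochastic constraints, we show that $\mathrm{poly}(d,\log T)$ restarts in each call of a recursive procedure suffice.

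## 2 Related Work

For tabular MDPs with adversarial losses and unknown transitions, Rosenberg and Mansour (2019) obtained $\widetilde O(\sqrt T)$ regret. Tiapkin et al. (2025) and Li and Tsuchiya (2026) sharpened the dependence on the other parameters. Following Qiu et al. (2020), $\widetilde O(\sqrt T)$ regret and violation have been obtained with bandit feedback (Stradi et al., 2024), in linear mixture CMDPs (Yu, Bae and Lee, 2026), and in linear CMDPs (Yu, Wei and Lee, 2026). The last work allows adversarial constraints, but compares with a policy that satisfies them in every episode. In the model of Mannor et al. (2009), such a policy need not exist. For a known decision set, Bernstein and Shimkin (2015) approach the relaxed target of that model at rate $T^{-1/2}$.

The closest results for general classes are those of Liu, Wei and Zimmert (2025). They bound unconstrained adversarial regret by a decision-estimation coefficient and the logarithm of the size of the model class. Our upper bounds involve neither quantity. Miryoosefi et al. (2019) reduce fixed convex constraints to repeated calls of an unconstrained learner, but do not preserve its regret rate. We know of no earlier lower bound showing that adversarial constraints raise the exponent through the cost of exploration.

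Several of our tools are borrowed:

- Virtual queues and window averages are used as in Neely (2010) and Qiu et al. (2020).
- Exponentially growing dual weights replace Slater's condition in Sinha and Vaze (2024) and Yu, Lee and Lee (2026).
- We use the perturbed leader of Kalai and Vempala (2005). Bhaskara et al. (2023) observed, in a model with hints, that the better of two perturbed leaders cancels the stability term. Lemma 5 is a weighted form of their idea.
- Algorithm 1 combines Blackwell's (1956) steering with the shallow-cut ellipsoid method.
- Lemma 1 is the standard large-margin embedding of thresholds (see Ben-David et al., 2002).

## 3 Problem Formulation

Let $\|\cdot\|$ be the Euclidean norm and $\mathbb B$ the unit ball of $\mathbb R^d$. We take $d\ge2$ and $T\ge3$. The notation $\widetilde O$ hides powers of $\log(dT)$.

In episode $t$, the learner executes a policy $\pi_t$ in a fixed unknown environment and observes a trajectory. Given $\pi_t$, the trajectory is independent of the past. It determines a feature vector $\phi^t\in\mathbb B$. We write $\theta^\pi$ for the expected feature vector of $\pi$, and $\theta^t=\theta^{\pi_t}$. Policies may be mixed by a random draw at the start of an episode, so the set $\Delta=\{\theta^\pi\}$ is convex. In a tabular MDP with indicator features, $\Delta$ is the scaled set of occupancy measures.

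After the episode, the learner observes a loss vector $f^t\in\mathbb R^d$ and a constraint matrix $G^t\in\mathbb R^{I\times d}$. The budget $c\in\mathbb R^I$ is known.

**Assumption 1.** The losses are fixed before the interaction, and $\|f^t\|,\|G^t\|_F,\|c\|\le1$.

Define
$$\mathrm{OPT}(f,G)=\inf\{\langle f,\theta\rangle:\theta\in\Delta,\ G\theta\le c\},$$
$$\mathrm{Regret}(T)=\sum_{t=1}^T\langle f^t,\theta^t\rangle-TJ^*,\qquad \mathrm{Violation}(T)=\Big\|\Big[\sum_{t=1}^T(G^t\theta^t-c)\Big]_+\Big\|.$$
The benchmark $J^*$ depends on the model of constraints. Below, $\bar f$ and $\bar G$ are averages over all $T$ episodes.

**Model S (stochastic constraints).** The $G^t$ are i.i.d. with mean $G$, independent of all other randomness, and some $\theta\in\Delta$ satisfies $G\theta\le c$. We set $J^*=\mathrm{OPT}(\bar f,G)$, as in Qiu et al. (2020).

**Model A (adversarial constraints).** The pairs $(f^t,G^t)$ are fixed before the interaction. They lie in a convex set $\mathcal Y$, each element of which has a feasible $\theta\in\Delta$. We set $J^*=\overline{\mathrm{OPT}}(\bar f,\bar G)$, where $\overline{\mathrm{OPT}}$ is the least concave majorant of $\mathrm{OPT}$ on $\mathcal Y$. This is the relaxed benchmark of Mannor et al. (2009).

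Our only assumption on the transition model is the following.

**Assumption 2.** There are known $C\ge1$ and $\alpha\in[1/2,1)$, and an algorithm $\mathsf{Base}$, with this property. For every $w\in\mathbb B$ and $m\le T$, with probability at least $1-T^{-2}$, the $m$ policies played by $\mathsf{Base}(w,m)$ satisfy
$$\sum_{i=1}^m\Big(\langle w,\theta_i\rangle-\inf_{\theta\in\Delta}\langle w,\theta\rangle\Big)\le Cm^\alpha .$$

A class of environments is *$(C,\alpha)$-learnable* if a single algorithm has this property in all its members.

## 4 Proposed Algorithms

The procedure $\mathsf{Track}$ handles a fixed loss and a known constraint set. The procedure $\mathsf{Learn}$ extends it to adversarial losses. Two wrappers then handle Models S and A. Auxiliary symbols are local to each procedure and its analysis.

### 4.1 Tracking a Constrained Optimum

Let $\mathcal C\subseteq\mathbb B$ be closed and convex, with $\mathcal C\cap\Delta\neq\emptyset$. For $w\in\mathbb R^d$, define the convex set
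$$\mathcal Z(w,\mathcal C)=\Big\{z\in\mathcal C:\langle w,z\rangle\le\inf_{\theta\in\Delta\cap\mathcal C}\langle w,\theta\rangle\Big\}.$$
$\mathsf{Track}$ chooses optimistic targets $z_i$ in this set and keeps the queue $\sum_i(\phi_i-z_i)$ short. An ellipsoid contains all queue directions that cannot be corrected by replaying stored policies. To *cut* the ellipsoid with a halfspace means to replace it by the smallest ellipsoid containing their intersection.

**Algorithm 1: $\mathsf{Track}(w,\mathcal C,m)$.** Set $\rho=Cm^\alpha+\sqrt{8m\log(8dT^2)}$ and $\rho'=(7+3\log m)\rho$. Start with $Q_1=0$, an empty pool, and the ellipsoid $\mathcal E=o+A\mathbb B$, where $o=0$ and $A$ is the identity.

An *epoch* is a period in which $\mathcal E$ is unchanged. Each epoch starts a fresh copy of $\mathsf{Base}(o,m)$ and sets the $2d$ vectors $v^{l,\pm}$, $l\le d$, to zero. At step $i\le m$, put $u_i=Q_i/\sqrt{m+\|Q_i\|^2}$ and proceed as follows.

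1. *Replay step, if $u_i\notin\mathcal E$.* Each pool entry is a pair $(\pi,\zeta)$. If it has been replayed $n$ times with average feature $\hat\theta$, its index is $\langle u_i,\hat\theta-\zeta\rangle-\rho/n$, or $-\infty$ if $n=0$. Choose an entry of least index, play $\pi$, and set $z_i=\zeta$.
2. *Live step, if $u_i\in\mathcal E$.* Suppose the epoch has had $n$ earlier live steps, with feature sum $S$. Let $z_i$ minimize $\langle w,z\rangle$ over $\{z\in\mathcal C:n\langle o,z\rangle\ge\langle o,S\rangle-2\rho\}$, or be any point of $\mathcal C$ if this set is empty. Run $\mathsf{Base}$ for one episode. Add $\omega_i^{l,\pm}(\phi_i-z_i)$ to each $v^{l,\pm}$, where $\omega_i^{l,\pm}=[\pm(A^{-1}(u_i-o))_l]_+\in[0,1]$.
3. Set $Q_{i+1}=Q_i+\phi_i-z_i$.
4. If some $v=v^{l,\pm}$ has $\|A^\top v\|\ge4d\rho'$, end the epoch:
   - Average the policies and the targets of its live steps with weights proportional to $\omega_i^{l,\pm}$, and add the resulting pair to the pool.
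   - Cut $\mathcal E$ with $\{u:\langle v,u-o\rangle\ge-\|A^\top v\|/(2d)\}$.
   - While $\|o\|>1$, cut $\mathcal E$ with $\{u:\langle o,u-o\rangle\le0\}$.

If the number of cuts exceeds $20d^2\log(2m)$, play an arbitrary policy for the remaining steps.

### 4.2 Learning with Adversarial Losses

$\mathsf{Learn}$ divides time into blocks. Each block runs $\mathsf{Track}$ on a perturbed cumulative loss, and spends its other episodes choosing between the outputs of the previous two blocks. When those outputs are out of date, it calls itself on a shorter horizon.

Let $D=\widetilde O(d^4C)$ be the constant of Lemma 2, and let $c_0>0$ be a small absolute constant. Set
$$b=\frac{c_0}{\log T},\quad M=\Big\lceil\frac{d\log(1+T^2)}{\log(1+b^4)}\Big\rceil,\quad k=2(12M+12)^2,\quad \gamma=\frac{12k}{12k+1}.$$
For a horizon $N>8k\log T$ and a set $\mathcal C$, put
$$n=2\Big\lceil\frac N{2k}\Big\rceil,\quad m=\Big\lfloor\frac n{4\log T}\Big\rfloor\ge2,\quad \varepsilon=2Dm^{\alpha-1},$$
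$$\mathcal C'=(\mathcal C+12k\varepsilon\mathbb B)\cap\mathbb B,\qquad \mathcal C''=(\mathcal C+(12k+1)\varepsilon\mathbb B)\cap\mathbb B.$$

*Schedule.* Number the positions of a block by $s=-n/2+1,\dots,n/2$. With $r=1-1/m$, define on $\mathbb Z$
$$a_-(s)=r^{-s}\mathbf 1\{s\le0\},\qquad a_+(s)=r^{s-1}\mathbf 1\{s\ge1\},\qquad a_0=1-a_--a_+ .$$
Define two probability vectors on $\{1,\dots,m\}$ by $\sigma_i^+=2i/(m(m+1))$ and $\sigma_i^-=\sigma^+_{m+1-i}$. Draw one uniform variable $U\in(0,1)$, and let $t_i$ be the $U$-quantile of the distribution
$$\mathbb P(t_i=s)=\tfrac12\big(a_-(s)\sigma_i^-+a_+(s)\sigma_i^+\big).\tag{1}$$
Lemma 3 shows that $t_1<\dots<t_m$. If some $t_i$ falls outside the block, use the first $m$ positions instead.

Each remaining position $s$ receives a *label*. If it lies in the half $e\in\{-,+\}$, its label is $e$ with probability $a_e(s)/(2-a_e(s))$, and $0$ otherwise.

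*Perturbation.* Let $F_{3j-2},F_{3j-1},F_{3j}$ be the sums $\sum_sa_e(s)f^s$ over the executed positions of block $j$, for $e=-,+,0$. With independent Gaussian variables, define
$$W_0\sim\mathcal N(0,4b^{-2}\mathrm{Id}),\qquad W_p=\gamma W_{p-1}+\xi_pF_p,\qquad \xi_p\sim\mathcal N(1,b^2).\tag{2}$$
Write $\nu_p=\mathcal N(\mu_p,\Sigma_p)$ for the law of $W_p$, and $\|x\|_{(p)}=\|\Sigma_p^{-1/2}x\|$.

**Algorithm 2: $\mathsf{Learn}(N,\mathcal C)$.** If $N\le8k\log T$, play an arbitrary policy. Otherwise, for blocks $j=1,2,\dots$:

1. Draw $w_j\sim\nu_{3j-3}$, a schedule, and labels, all with fresh randomness.
2. At position $t_i$, execute step $i$ of $\mathsf{Track}(w_j,\mathcal C',m)$. If this run finishes, let $Y_j$ be the uniform mixture of its policies.
3. Call the block *regular* if $j\ge3$ and neither of the previous two blocks was interrupted. On the positions of each label, run a separate fresh algorithm. In a regular block, this is Exp3 with arms $Y_{j-1},Y_{j-2}$ and losses $\langle f^s,\phi^s\rangle$. Otherwise it is $\mathsf{Learn}(n,\mathcal C'')$.
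4. *Interrupt* the block as soon as one of its three running sums $F$ has $\|F\|_{(3j-3)}\ge b$.

### 4.3 Handling the Constraints

**Algorithm 3 (Model S).** Play the first episode arbitrarily. For $N=1,2,4,\dots$, let $\widehat G$ be the average of $G^1,\dots,G^N$, and put $\delta_N=\sqrt{8\log(2T)/N}$. On episodes $N+1,\dots,\min(2N,T)$, run $\mathsf{Learn}(N,\mathcal C_N)$ with
$$\mathcal C_N=\{z\in\mathbb B:\|[\widehat Gz-c]_+\|\le\delta_N\}.$$
If $\mathcal C_N$ is empty, play arbitrarily.

**Algorithm 4 (Model A).** Let $D'=\widetilde O(d^7C)$ be the constant of Proposition 6. Divide time into $K=\lceil T/\tau\rceil$ windows of length $\tau=\lceil T^{1/(3-2\alpha)}\rceil$, the last possibly shorter. Set $H=64KD'\tau^\alpha+8\tau\sqrt K$. Start in stage $\ell=1$ with $Q=0\in\mathbb R^I$. In each window:

1. With $V=H/2^\ell$, run a fresh copy of $\mathsf{Learn}(\tau,\mathbb B)$ on the losses $(Vf^t+(G^t)^\top Q)/(2H)$.
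2. Update $Q\leftarrow[Q+\sum_t(G^t\phi^t-c)]_+$, summing over the window.
3. If $\|Q\|\ge H$, reset $Q$ to zero and increase $\ell$ by one.

## 5 Main Results

For $I\in\{1,2\}$, let $\beta_I=1-\frac{1-\alpha}{1+I(1-\alpha)}$. Thus
$$\beta_1=\frac1{2-\alpha},\qquad \beta_2=\frac{2-\alpha}{3-2\alpha}.$$

**Theorem 1 (lower bound for adversarial constraints).** Fix $\alpha\in[1/2,1)$ and $I\in\{1,2\}$. For every sufficiently large $T$, there are a $(1,\alpha)$-learnable class of one-step MDPs with $d=O(\log^3T)$ and a set $\mathcal Y$ with $I$ constraints such that the following hold in Model A.

1. For every algorithm, there are a member of the class and a sequence in $\mathcal Y$ on which
$$\max\{\mathbb E\,\mathrm{Regret}(T),\ \mathbb E\,\mathrm{Violation}(T)\}=\Omega(T^{\beta_I}/\log T).$$
2. An algorithm that is given the transition model has regret and violation at most $\sqrt T$ on every sequence in $\mathcal Y$.

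**Theorem 2 (matching upper bound).** Under Assumptions 1 and 2, in Model A with any number of constraints, Algorithm 4 satisfies
$$\mathbb E\,\mathrm{Regret}(T),\ \mathbb E\,\mathrm{Violation}(T)\le\widetilde O(d^7CT^{\beta_2}).$$

**Theorem 3 (stochastic constraints preserve the exponent).** Under Assumptions 1 and 2, in Model S with any number of constraints, Algorithm 3 satisfies
$$\mathbb E\,\mathrm{Regret}(T),\ \mathbb E\,\mathrm{Violation}(T)\le\widetilde O(d^7CT^{\alpha}).$$

Theorem 1 extends to $I>2$ by adding zero rows. The exponent in Theorem 3 is optimal whenever it is optimal for fixed losses, since those are a special case.

**Remark.** Each episode uses at most one step of $\mathsf{Base}$, one second-order cone program (which we treat as solved exactly), and polynomial bookkeeping. Assumption 2 holds with $\alpha=1/2$ in factored MDPs with local losses (Osband and Van Roy, 2014), and in undercomplete weakly revealing POMDPs with losses on observations (Liu et al., 2022). Theorem 3 therefore extends the $\widetilde O(\sqrt T)$ rate of Qiu et al. to these classes.

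## 6 Theoretical Analysis

This section proves the theorems from five lemmas, whose proofs are in the supplementary material.

### 6.1 Proof of the Lower Bound

**Lemma 1.** Let $N=2^h$ with $h\ge1$, and let $\kappa=1/(12h)$. There are vectors $p_0,\dots,p_N$ and $q_1,\dots,q_N$ in the unit ball of $\mathbb R^{O(h^3)}$ such that $\langle p_a,q_v\rangle\in[\kappa,2\kappa]$ for $a<v$, and $\langle p_a,q_v\rangle\in[-2\kappa,-\kappa]$ for $a\ge v$.

*Proof of Theorem 1.* Let $N$ be the least power of two above $K_0T^{1-\beta_I}$, for a large constant $K_0$. Set
$$\varepsilon=\frac{16\kappa}N,\quad m=\frac{N^2}{128},\quad s=\Big\lceil\frac Tm\Big\rceil,\quad H=1+32^I\sum_{i=1}^mi^{-I/2},\quad A=\lceil8sH\rceil .$$
For large $T$ we have $m\le T$ and $A=O(TN^{-I}\log N)$. Hence $\varepsilon A^{1-\alpha}=O(T^{1-\alpha}N^{-1-I(1-\alpha)})$, which is at most $1$ if $K_0$ is large enough.

Extend $p_a$ to real $a\in[0,N]$ by linear interpolation, and put $\Gamma(a,v)=\langle p_a,q_v\rangle$. Then $|\Gamma|\le2\kappa$. Moreover, $\Gamma(a,v)\ge\kappa$ for $a\le v-1$, $\Gamma(a,v)\le-\kappa$ for $a\ge v$, and $\Gamma(\cdot,v)$ is affine in between.

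**The class.** An action consists of a *price* $a\in[0,N]^I$ and a *key* in $\{1,\dots,A\}$. The *cell* of $a$ is $\lfloor a\rfloor$. A transition model assigns one correct key to each cell. An action leads to the terminal state *hit* if its key is correct for its cell, and to *miss* otherwise. The feature vector is
$$\phi=\tfrac1{\sqrt5}\Big((p_{a_i})_{i\le I},\ \big(\tfrac{a_i}Np_{a_i}\big)_{i\le I},\ \varepsilon\mathbf 1\{\text{miss}\}\Big).$$
For a known loss $w\in\mathbb B$, the best price can be computed in advance. A learner can try keys at that price until it sees the terminal state that $w$ prefers, and then repeat that action. Its regret over $n$ episodes is at most $\varepsilon\min(n,A)\le\varepsilon A^{1-\alpha}n^\alpha\le n^\alpha$. So the class is $(1,\alpha)$-learnable.

**Losses and constraints.** Let $c=0$. For each *type* $v\in\{1,\dots,N\}^I$, use the vectors $q_{v_i}/\sqrt5$ to define $(f_v,G_v)$ with
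$$5(G_v\phi)_i=\Gamma(a_i,v_i),\qquad 5\langle f_v,\phi\rangle=\varepsilon\mathbf 1\{\text{miss}\}-\sum_i\frac{a_i}N\Gamma(a_i,v_i).$$
These pairs satisfy Assumption 1. Let $\mathcal Y$ be their convex hull. For every $\lambda\in\mathbb R^I$,
$$5\big(\langle f_v,\phi\rangle+\langle\lambda,G_v\phi\rangle\big)=\varepsilon\mathbf 1\{\text{miss}\}+\sum_i\Big(\lambda_i-\frac{a_i}N\Big)\Gamma(a_i,v_i).\tag{3}$$

For any mixture of types, the average of $\Gamma(a_i,v_i)$ is positive at $a_i=0$ and negative at $a_i=N$, so it vanishes at some $a_i$. This price, with its correct key, makes the loss and all constraints zero. Thus every element of $\mathcal Y$ is feasible and has $\mathrm{OPT}\le0$.

For a single type $v$, let $N\lambda_i$ be the zero of $\Gamma(\cdot,v_i)$. Then (3) is nonnegative for every action, so $\mathrm{OPT}(f_v,G_v)\ge0$. It follows that $\overline{\mathrm{OPT}}\equiv0$ on $\mathcal Y$, and the regret equals the total loss.

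**Known model.** Set $\lambda^1=0$. Play the price $N\lambda^t$ with its correct key, and update $\lambda^{t+1}=[\lambda^t+g^t/\sqrt T]_+$, where $g^t=5G^t\phi^t$.

For large $T$, a price coordinate moves by at most $2\kappa N/\sqrt T\le1/3$ per episode. Also $\Gamma(a,v)\le0$ for all $a\ge N-1/3$ and all $v$. Hence $\lambda^t$ stays in $[0,1]^I$, and $\sum_tg_i^t\le\sqrt T\lambda_i^{T+1}\le\sqrt T$.

Five times the total loss equals $-\sum_t\langle\lambda^t,g^t\rangle$. Expanding $\|\lambda^{t+1}\|^2$ and telescoping bounds this by $\sum_t\|g^t\|^2/(2\sqrt T)\le\sqrt T$. This proves part 2.

**Unknown model.** Draw the correct keys independently and uniformly. Divide time into at most $m$ phases of length $s$. Let $\tilde v_1,\dots,\tilde v_m$ be a walk started at $(N/2,\dots,N/2)$ whose coordinates are independent simple random walks. Let $v_j$ be the same walk, frozen once a coordinate has moved by $N/4$. Phase $j$ uses type $v_j$. By Kolmogorov's inequality, the walk freezes with probability at most $16Im/N^2\le1/4$.

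The process $\lambda_j=v_j/N\in[0,1]^I$ is a martingale. For an episode $t$ in phase $j(t)$, the later steps of $\tilde v$ are independent of the history. So $\mathbb E\langle\lambda_{j(t)},G^t\phi^t\rangle=\mathbb E\langle\lambda_m,G^t\theta^t\rangle$, and
$$\mathbb E\sum_t\big(\langle f^t,\phi^t\rangle+\langle\lambda_{j(t)},G^t\phi^t\rangle\big)\le\mathbb E\,\mathrm{Regret}(T)+\sqrt2\,\mathbb E\,\mathrm{Violation}(T).\tag{4}$$

Call an episode with type $v$ and price $a$ *useful* if it is a hit and $\|a-v\|_\infty<16$. Each term $(v_i-a_i)\Gamma(a_i,v_i)$ is at least $-2\kappa$, and it is at least $16\kappa$ when $|v_i-a_i|\ge16$. By (3), the summand in (4) is therefore at least
$$\frac\varepsilon5\Big(\frac34-\mathbf 1\{\text{useful}\}\Big).\tag{5}$$

It remains to count useful episodes. Call a cell *opened* once a hit occurs in it. Fix a cell, and condition on the walk, the other keys, and the learner's randomness. Suppose the learner would try $n'$ distinct keys in this cell if all of them missed. Then the cell is opened with probability $n'/A$, and the expected number of episodes spent in it is at least $\sum_{i\le n'}(1-(i-1)/A)\ge n'/2$. Summing over cells, the expected number of opened cells is at most $2T/A$.

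A given cell can be useful for at most $32^I$ types. After $i$ further steps, $\tilde v$ occupies any given site with probability at most $i^{-I/2}$. So, given the history when a cell is opened, $\tilde v$ spends at most $H$ of the remaining phases at those types in expectation, counting the current phase. Accounting separately for the event that the walk freezes,
$$\mathbb E[\#\text{useful episodes}]\le\frac T4+sH\cdot\frac{2T}A\le\frac T2 .$$

By (5), the right side of (4) is at least $\varepsilon T/20=\Omega(T^{\beta_I}/\log T)$. The same bound then holds for some fixed choice of keys and walk, which proves part 1. ∎

### 6.2 Guarantee of Algorithm 2

**Lemma 2.** Let $\theta_1,\dots,\theta_m$ be the expected features of the policies played by $\mathsf{Track}(w,\mathcal C,m)$, where $m\le T$. Define
$$\mathrm{Err}=\max_{i_1\le i_2}\ \mathrm{dist}\Big(\sum_{i=i_1}^{i_2}\theta_i,\ (i_2-i_1+1)\,\mathcal Z(w,\mathcal C)\Big).$$
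Then $\mathbb E\,\mathrm{Err}\le Dm^\alpha$, where $1\le D=O(d^4C\log^{5/2}(dT))$.

**Lemma 3.** The quantiles of (1) satisfy $t_1<\dots<t_m$. They all lie in the block with probability at least $1-2T^{-2}$.

The block boundaries and the laws $\nu_p$ depend only on the loss sequence, so they are deterministic. Call a random variable $L$ *flat* if $\mathbb EL=1$ and $\mathbb E[|L-1|-1/9]_+\le1/T$.

**Lemma 4.** A call of $\mathsf{Learn}$ has fewer than $2k$ blocks, of which at most $M$ are interrupted. The variables $\xi_p$ are flat. So are the density ratios $(d\nu_q/d\nu_p)(W_p)$ for $0\le p-q\le9$.

**Lemma 5.** Let $X,\xi,L_0,L_1,L_2$ be random variables on one probability space. Suppose $|X|\le B$, the last four are flat, and $L_i\ge0$. Let $X_0,X_1,X_2$ be independent, where $X_i$ has the law of $X$ under the measure with density $L_i$. Then for every $\lambda\in[0,1/2]$,
$$\lambda\,\mathbb EX_0+(1-\lambda)\,\mathbb E\max(X_1,X_2)\ge\mathbb E[\xi X]-6B/T .$$

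**Proposition 6.** There is $D'=\widetilde O(d^7C)$ with the following property. Run $\mathsf{Learn}(N,\mathcal C)$ on a fixed sequence of $N'\le N\le T$ losses in $\mathbb B$, and let $\theta^*\in\Delta\cap\mathcal C$. Then
$$\mathbb E\sum_t\langle f^t,\theta^t-\theta^*\rangle\le D'N^\alpha,\qquad \mathbb E\,\mathrm{dist}\Big(\sum_t\theta^t,\ N'\mathcal C\Big)\le D'N^\alpha .$$

*Proof.* We use induction on $N$. If $N\le8k\log T$, both quantities are at most $2N\le2\sqrt{8k\log T}\,N^\alpha$. Otherwise, Lemma 4 shows that at most $2M+2$ blocks are not regular, so there are at most $6M+6$ recursive calls.

**Step 1: a telescoping inequality.** For a full run of $\mathsf{Track}(w,\mathcal C',m)$, define the points of $\Delta$
$$x^\pm(w)=\mathbb E\sum_i\sigma_i^\pm\theta_i,\qquad x^0(w)=\mathbb E\,\frac1m\sum_i\theta_i .$$
The sum $\sum_ii\theta_i$ is a sum of $m$ interval sums, and so is $\sum_i(m+1-i)\theta_i$. By Lemma 2 and convexity, all three points lie within $\varepsilon$ of $\mathcal Z(w,\mathcal C')$. In particular, they lie in $\mathcal C''$.

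Define
$$h(w)=\sup_{\theta\in\Delta\cap\mathcal C'}\langle w,\theta^*-\theta\rangle\ge0,\qquad \Psi_p(w)=\min_{e\in\{-,+,0\}}\langle F_p,\theta^*-x^e(w)\rangle .$$
Let $x$ attain the minimum in $\Psi_p(W_p)$. Then $\langle W_p,\theta^*-x\rangle\ge h(W_p)-\varepsilon\|W_p\|$.

The point $\gamma x+(1-\gamma)\theta^*$ is within $\gamma(12k+1)\varepsilon=12k\varepsilon$ of $\mathcal C$, so it belongs to $\Delta\cap\mathcal C'$. Hence $\gamma\langle W_{p-1},\theta^*-x\rangle\le h(W_{p-1})$. Subtracting and using (2),
$$\xi_p\Psi_p(W_p)\ge h(W_p)-h(W_{p-1})-\varepsilon\|W_p\|.\tag{6}$$
The discount $\gamma$ is what allows us to use slightly infeasible policies without Slater's condition.

**Step 2: the gain in one block.** Call $\langle f^t,\theta^*-\theta^t\rangle$ the *gain* of episode $t$, and fix block $j$. Under (1), position $s$ has label $e\in\{-,+\}$ with probability $a_e(s)/2$, and label $0$ with probability $a_0(s)$. We compute with these probabilities. By Lemma 3, the fallback schedule changes the resulting bound by at most $8nT^{-2}\le8$.

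If the run of $\mathsf{Track}$ is stopped early, extend it to $m$ steps for the analysis. It sees only its own episodes, so its sequence of policies is independent of the schedule. By (1), its expected gain is
$$\tfrac12\,\mathbb E\langle F_{3j-2},\theta^*-x^-(w_j)\rangle+\tfrac12\,\mathbb E\langle F_{3j-1},\theta^*-x^+(w_j)\rangle .$$
This is at least $\sum_{p=3j-2}^{3j}\lambda_p\mathbb E\Psi_p(w_j)$, where $\lambda_p=1/2$ for the labels $\pm$ and $\lambda_p=0$ for the label $0$.

Now consider the positions with the label corresponding to $p$. A point $x$ chosen independently of this block's schedule and labels would have expected gain $(1-\lambda_p)\langle F_p,\theta^*-x\rangle$ on them. Given the labels, these positions carry a fixed loss sequence.

In a regular block, Exp3 has expected regret at most $4\sqrt n$ against either arm (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). Compare it with the arm that is better for $F_p$. Given $(w_{j-1},w_{j-2})$, the expected features of the arms have means $x^0(w_{j-1})$ and $x^0(w_{j-2})$. By Jensen's inequality, the expected gain on this label is at least
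$$(1-\lambda_p)\,\mathbb E\max\{\Psi_p(w_{j-1}),\Psi_p(w_{j-2})\}-4\sqrt n .$$

In any other block, the recursive call competes with every point $x^0(w)\in\Delta\cap\mathcal C''$. By induction, its expected gain is at least $(1-\lambda_p)\sup_w\Psi_p(w)-D'n^\alpha$. This supremum is at least the expected maximum of $\Psi_p$ over two independent draws from $\nu_{3j-3}$.

In both cases, apply Lemma 5 with $X=\Psi_p(W_p)$, $\xi=\xi_p$, $B=2n$, and the density ratios of Lemma 4. The total expected gain assigned to index $p$ is at least
$$\mathbb E[\xi_p\Psi_p(W_p)]-12-4\sqrt n-D'n^\alpha\,\mathbf 1\{\text{block } j\text{ is not regular}\}.$$

**Step 3: regret.** Sum over the fewer than $6k$ indices and use (6). We have $h\ge0$, $\mathbb Eh(W_0)\le4\sqrt d/b=O(k)$, $\mathbb E\|W_p\|\le2\sqrt d/b+2N\le3N$, and $\sqrt n\le N\varepsilon$. So the expected regret is at most
$$O(kN\varepsilon)+(6M+6)D'n^\alpha.\tag{7}$$

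**Step 4: feasibility.** By convexity, $\mathrm{dist}(x+y,(n_1+n_2)\mathcal C'')\le\mathrm{dist}(x,n_1\mathcal C'')+\mathrm{dist}(y,n_2\mathcal C'')$. We may therefore add the following contributions to the expected distance:

- The executed steps of each run of $\mathsf{Track}$ form an interval, and contribute at most $m\varepsilon$ by Lemma 2.
- The two arms of each regular block contribute at most $n\varepsilon$, also by Lemma 2.
- Each recursive call contributes at most $D'n^\alpha$.

Replacing $\mathcal C''$ by $\mathcal C$ adds at most $(12k+1)\varepsilon N$. Thus (7) also bounds the expected distance.

**Step 5: closing the induction.** Since $n\le2N/k$ and $\alpha\ge1/2$, the choice of $k$ gives $(6M+6)n^\alpha\le N^\alpha/2$. Since $m\ge N/(8k\log T)$, we have $kN\varepsilon=O(k^{3/2}D\sqrt{\log T})N^\alpha$. The induction closes with $D'=O(k^{3/2}D\sqrt{\log T})$. As $k=\widetilde O(d^2)$, this is $\widetilde O(d^7C)$. ∎

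### 6.3 Proof of the Upper Bound for Adversarial Constraints

*Proof of Theorem 2.* Let window $j$ have length $\tau_j$ and averages $(\bar f_j,\bar G_j)$. Summing over this window, define
$$X_j=\sum_t\langle f^t,\theta^t\rangle-\tau_j\,\mathrm{OPT}(\bar f_j,\bar G_j),\qquad r_j=\sum_t(G^t\phi^t-c).$$
By concavity of $\overline{\mathrm{OPT}}$, we have $\mathrm{Regret}(T)\le\sum_jX_j$.

Let $Q_j$ be the queue at the start of the window, and $Q_j'=[Q_j+r_j]_+$. Write $\mathbb E_j$ for expectation given the history before the window. Given that history, the losses passed to $\mathsf{Learn}$ are fixed, and they lie in $\mathbb B$ because $\|Q_j\|<H$. Apply Proposition 6 to every $\theta\in\Delta$ with $\bar G_j\theta\le c$. Since $Q_j\ge0$, this gives
$$\mathbb E_j[VX_j+\langle Q_j,r_j\rangle]\le2HD'\tau^\alpha .$$
We also have $\|Q_j'\|^2-\|Q_j\|^2\le2\langle Q_j,r_j\rangle+4\tau^2$. By the choice of $H$, in stage $\ell$,
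$$\mathbb E_j\Big[X_j+\frac{\|Q_j'\|^2-\|Q_j\|^2}{2V}\Big]\le\frac{2HD'\tau^\alpha+2\tau^2}V\le\frac{2^\ell H}{16K}.$$

The drift terms telescope within a stage. Their sum is nonnegative, and it is at least $H^2/(2V)=2^\ell H/2$ if the stage is completed. Let $\ell^*$ be the stage of the last window. Each stage has at most $K$ windows, so
$$\mathbb E\sum_jX_j\le\mathbb E\Big[\frac H{16}2^{\ell^*+1}-\frac H2\big(2^{\ell^*}-2\big)\Big]=H-\frac{3H}8\,\mathbb E\,2^{\ell^*}.$$
Hence $\mathbb E\,\mathrm{Regret}(T)\le H$. Since $\sum_jX_j\ge-2T$, we also get $\mathbb E2^{\ell^*}\le8T$, and so $\mathbb E\ell^*\le\log_2(8T)$.

Within a stage, $\sum_jr_j$ is entrywise at most the final queue, whose norm is at most $H+2\tau\le2H$. The martingale $\sum_tG^t(\phi^t-\theta^t)$ has expected norm at most $\sqrt T$. Therefore
$$\mathbb E\,\mathrm{Violation}(T)\le2H\log_2(8T)+\sqrt T .$$
Finally, $H=O(D'T\tau^{\alpha-1}+\sqrt{\tau T})=O(D'T^{\beta_2})$. ∎

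### 6.4 Proof of the Upper Bound for Stochastic Constraints

We use the inequality of Pinelis (1994). If $(Z_i)$ is a martingale in a Euclidean space, with $Z_0=0$ and increments of norm at most $2$, then
$$\mathbb P\Big(\max_{i\le m}\|Z_i\|\ge x\Big)\le2e^{-x^2/(8m)}.\tag{8}$$

*Proof of Theorem 3.* For each $N$, (8) gives $\|\widehat G-G\|_F\le\delta_N$ with probability at least $1-1/T$. The complementary event contributes $O(1)$ to either expectation.

On the good event, $\mathcal C_N$ contains every $\theta\in\Delta$ with $G\theta\le c$, and every $z\in\mathcal C_N$ has $\|[Gz-c]_+\|\le2\delta_N$. Condition on $\widehat G$ and apply Proposition 6. Over the episodes of this call, the expected regret against any fixed feasible $\theta$ is at most $D'N^\alpha$, and
$$\mathbb E\Big\|\Big[\sum_t(G\theta^t-c)\Big]_+\Big\|\le D'N^\alpha+2N\delta_N .$$
Sum over $N=1,2,4,\dots$. Since $G^t$ is independent of the past and of $\theta^t$, we have $\mathbb E\|\sum_t(G^t-G)\theta^t\|\le\sqrt T$. Both bounds follow. ∎

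## 7 Conclusion

With adversarial losses and stochastic constraints, the regret exponent of ordinary reinforcement learning is attainable in every learnable class of environments. With adversarial constraints, the worst-case exponent rises to exactly $(2-\alpha)/(3-2\alpha)$, even against the relaxed benchmark.

Several questions remain open. For exactly one adversarial constraint, we locate the exponent only between $\beta_1$ and $\beta_2$. Our upper bounds hold in expectation and assume full information and an oblivious adversary. The factor $d^7$ is not optimized, and specialized algorithms have better dimension dependence in tabular and linear models.

# Supplementary Material

## A Proof of the Lemma in Section 6.1

*Proof of Lemma 1.* Index coordinates by the dyadic intervals of $\{1,\dots,N\}$. Let $q_v$ be the indicator of the $h+1$ intervals containing $v$. Partition each of $\{1,\dots,a\}$ and $\{a+1,\dots,N\}$ into at most $h$ dyadic intervals. Let $p_a$ equal $-1$ on the intervals of the first partition, $+1$ on those of the second, and $0$ elsewhere. Then $\langle p_a,q_v\rangle$ equals $1$ if $a<v$, and $-1$ otherwise.

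Divide all vectors by $\sqrt{2h}$. They now lie in the unit ball, and these inner products are $\pm1/(2h)$. By the Johnson–Lindenstrauss lemma, a linear map into dimension $O(h^2\log N)$ preserves all their inner products and squared norms up to an additive error of $1/(6h)$. Apply this map and halve every vector. ∎

## B Proofs of the Lemmas in Section 6.2

### B.1 Proof of Lemma 2

**The good event.** Consider the following martingales:

- for each epoch, the sums of $\phi_i-\theta_i$ over its live steps, with weights $1$ and with each of the weights $\omega_i^{l,\pm}$;
- for each pool entry, the sum of $\phi_i-\theta_i$ over its replays;
- the sum of $\langle u_i,\phi_i-\theta_i\rangle$ over all replay steps;
- the sum of $\phi_i-\theta_i$ over all steps.

All weights are predictable, and there are at most $(2d+2)m+2\le4dT$ martingales. By (8) and Assumption 2, with probability at least $1-2/T$, all of them stay within norm $\rho$ and every copy of $\mathsf{Base}$ has regret at most $\rho$. The regret bound also covers copies that are stopped early, because its summands are nonnegative.

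Since $\mathrm{Err}\le2m$ always, the complementary event contributes at most $4$ to the expectation. We work on the good event from now on.

**The targets.** Fix an epoch and let $y=\inf_{\theta\in\Delta}\langle o,\theta\rangle$. After $n$ live steps, $ny-\rho\le\langle o,S\rangle\le ny+2\rho$.

The upper bound shows that all of $\Delta\cap\mathcal C$ is feasible in the program defining $z_i$. Hence $z_i\in\mathcal Z(w,\mathcal C)$. Pool targets are averages of live targets, so they lie in this set too.

The lower bound gives $y-\langle o,z_i\rangle\le3\rho/n$ for $n\ge1$. For $n=0$ the difference is at most $2$. Now write
$$\langle o,\phi_i-z_i\rangle=\langle o,\phi_i-\theta_i\rangle+(\langle o,\theta_i\rangle-y)+(y-\langle o,z_i\rangle).$$
For the weights $\omega_i\equiv1$ or $\omega_i=\omega_i^{l,\pm}$, it follows that at all times in the epoch
$$\Big\langle o,\sum_{i\text{ live}}\omega_i(\phi_i-z_i)\Big\rangle\le\rho+\rho+2+3\rho(1+\log m)\le\rho'.\tag{9}$$

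**The ellipsoid.** Define
$$\mathcal U=\{u\in\mathbb B:\langle u,\theta^\pi-\zeta\rangle\ge0\text{ for every pool entry }(\pi,\zeta)\}.$$
We claim that $\mathcal E$ always contains $\mathcal U\cup\frac1{2m}\mathbb B$.

When an epoch ends, $v$ is within $\rho$ of a positive multiple of $\theta^\pi-\zeta$ for the new entry, and $\|v\|\le2m$. So every $u$ in the new set $\mathcal U\cup\frac1{2m}\mathbb B$ has $\langle u,v\rangle\ge-\rho$. By (9),
$$\langle v,u-o\rangle\ge-2\rho'\ge-\|A^\top v\|/(2d).$$
The first cut therefore retains $u$. The halfspaces of the other cuts contain $\mathbb B$, which proves the claim.

Both kinds of cut multiply the volume by at most $e^{-1/(20d)}$ (Grötschel et al., 1988, Section 3.3). By the claim, there are at most $J=20d^2\log(2m)$ cuts. Thus the algorithm never falls back to an arbitrary policy, and it has at most $J+1$ epochs and $J$ pool entries.

**The queue.** The function $Q\mapsto\sqrt{m+\|Q\|^2}$ has gradient $u_i$ at $Q_i$, and its Hessian has norm at most $m^{-1/2}$. So for every $i'\le m$,
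$$\|Q_{i'+1}\|\le3\sqrt m+\sum_{i\le i'}\langle u_i,\phi_i-z_i\rangle.\tag{10}$$

At a replay step, $u_i\notin\mathcal U$, so some entry has $\langle u_i,\theta^\pi-\zeta\rangle<0$. Each index is a lower bound on this quantity and underestimates it by at most $2\rho/n$. The chosen entry therefore has $\langle u_i,\theta_i-z_i\rangle\le2\rho/n$, or at most $2$ on its first replay. Summing, the replay steps contribute at most $J\rho'+\rho$ to (10).

The live steps of an epoch contribute
$$\Big\langle o,\sum_i(\phi_i-z_i)\Big\rangle+\sum_{l=1}^d\big(A^\top(v^{l,+}-v^{l,-})\big)_l .$$
Before the step that ends the epoch, this is at most $\rho'+8d^2\rho'$, by (9) and the stopping rule. That last step adds at most $2$.

Hence $\max_i\|Q_i\|=O(Jd^2\rho')$. On any interval, $\sum\theta_i$ differs from $\sum z_i$ by at most $2\max_i\|Q_i\|+2\rho$. Since $\mathcal Z(w,\mathcal C)$ is convex, $\mathrm{Err}=O(d^4\rho\log^2(2m))$, which proves the lemma. ∎

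### B.2 Proof of Lemma 3

Each of $a_-$ and $a_+$ sums to $m$, so (1) is a probability distribution. Its distribution function is
$$P_i(s)=\frac{m+1-i}{m+1}\,r^{-s}\quad(s\le0),\qquad P_i(s)=1-\frac i{m+1}\,r^s\quad(s\ge0).$$
For $1\le i<m$, we have $r\ge(m-i)/(m+1-i)$ and $r\ge i/(i+1)$. These inequalities give $P_{i+1}(s+1)\le P_i(s)$ for all $s$. Hence $P_{i+1}(t_i)\le P_i(t_i-1)<U$, and so $t_{i+1}>t_i$. Finally,
$$\mathbb P(t_1\le-n/2)+\mathbb P(t_m>n/2)\le2r^{n/2}\le2e^{-n/(2m)}\le2T^{-2}.\qquad∎$$

### B.3 Proof of Lemma 4

**Counting blocks.** For $p\le6k$ we have $\gamma^p\ge1/2$. The matrices
$$\widetilde\Sigma_p=\gamma^{-2p}\Sigma_p=\Sigma_0+b^2\sum_{i\le p}\gamma^{-2i}F_iF_i^\top$$
increase with $p$. Since $\sum_i\|F_i\|\le T$, they satisfy $\widetilde\Sigma_p\preceq(1+T^2)\Sigma_0$.

An interrupted block multiplies $\det\widetilde\Sigma$ by at least $1+b^4$. So at most $M$ of the first $2k$ blocks are interrupted. Every other block, except possibly the last, has length $n\ge N/k$. The total number of blocks is therefore at most $M+k+1<2k$.

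**Comparing the laws.** We have $\Sigma_p\succeq b^{-2}\mathrm{Id}$, so one episode changes a running sum by at most $b$ in the norm $\|\cdot\|_{(p)}$. Each sum $F$ of block $j$ thus has $\|F\|_{(3j-3)}\le2b$. Since $\Sigma_p\succeq\Sigma_q/4$ for $q\le p$, it follows that $\|F_i\|_{(p)}\le4b$ for all $i\le p$, and $\|\mu_p\|_{(p)}\le24kb$.

For $q\le p\le q+9$,
$$\mu_q=\gamma^{q-p}\mu_p-\sum_{q<i\le p}\gamma^{q-i}F_i,\qquad \Sigma_q=\gamma^{2(q-p)}\Sigma_p-b^2\sum_{q<i\le p}\gamma^{2(q-i)}F_iF_i^\top .$$
Choose affine coordinates in which $\nu_p=\mathcal N(0,\mathrm{Id})$, and write $\nu_q=\mathcal N(\mu,\mathrm{Id}+R)$. Since $\gamma^{-18}-1=O(1/k)$ and $k\ge d/b$, these formulas give $\|\mu\|+\|R\|_F=O(b)$.

**Flatness.** With $S=(\mathrm{Id}+R)^{-1}$, the density ratio $L$ satisfies
$$\log L(x)=\tfrac12x^\top(\mathrm{Id}-S)x+\mu^\top Sx-\tfrac12\mu^\top S\mu+\tfrac12\log\det S .$$
Under $\nu_p$, this has mean $O(b^2)$. Its linear part has norm $O(b)$, and its quadratic part has Frobenius norm $O(b)$. The Gaussian tail bound and the Hanson–Wright inequality give $\mathbb P(|\log L|\ge y)\le c_1e^{-y/(c_1b)}$ for all $y\ge0$, where $c_1$ is an absolute constant.

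Using $|L-1|\le e^{|\log L|}-1$,
$$\mathbb E[|L-1|-1/9]_+\le\int_{\log(10/9)}^\infty c_1e^{y-y/(c_1b)}\,dy\le\frac1T,$$
provided that $c_0$ in $b=c_0/\log T$ is small enough. The same bound for $\xi_p\sim\mathcal N(1,b^2)$ follows from the Gaussian tail bound. ∎

### B.4 Proof of Lemma 5

Adding a constant to $X$ changes both sides equally. We may therefore assume $\mathbb EX=0$ and $|X|\le2B$. Put $S=\mathbb E|X|$ and $\eta=2B/T$.

For any flat $L$ and any $Z$ with $|Z|\le2B$, we have $|\mathbb E[(L-1)Z]|\le\mathbb E|Z|/9+\eta$. Thus $|\mathbb E[\xi X]|$, $|\mathbb EX_0|$ and $|\mathbb EX_2|$ are each at most $S/9+\eta$. Since $\mathbb E[X]_+=S/2$, we also have $\mathbb E[X_1]_+\ge4S/9-\eta$.

By Jensen's inequality,
$$\mathbb E\max(X_1,X_2)\ge\mathbb E\max(X_1,\mathbb EX_2)\ge\mathbb E[X_1]_+-|\mathbb EX_2|\ge S/3-2\eta .$$
For $\lambda\le1/2$, the left side of the lemma is therefore at least
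$$(1-\lambda)\frac S3-\lambda\frac S9-2\eta\ \ge\ \frac S9-2\eta\ \ge\ \mathbb E[\xi X]-3\eta .\qquad∎$$
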